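\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\smallskip}

\begin{document}

\title{The Failure Probability at a Sink Node of Random Linear Network
Coding: Asymptotically Matching Bounds for Every Acyclic Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding needs no coordination between nodes, and
the price is that a sink node may be unable to decode. The known bounds
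on the probability of this failure are tight for particular networks.
In this paper, we give upper and lower bounds that match over large
fields for every single source acyclic network, when the coding
coefficients are independent and uniform and the rate does not exceed
the minimum cut capacity. For field size $q$ and $n$ internal nodes,
the failure probability lies between $(1-\frac{2n+1}{q-1})\Phi$ and
$\Phi$, where $\Phi$ is an explicit sum over a family of cuts. The
relative error depends neither on the rate nor on the number of
channels. We deduce that, for a fixed network with redundancy $\delta$,
the failure probability is asymptotic to $\kappa/q^{\delta+1}$ as
$q\to\infty$, where $\kappa$ counts the antichains of size at most
$\delta+1$ in the poset that represents the minimum cuts. For every
field size, we also extend the bound of Guang and Fu to positive
redundancy and find the supremum of the failure probability for given
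$n$ and $\delta$.
\end{abstract}

\section{Introduction}
Ahlswede \emph{et al.} \cite{ACLY} proved that a source can multicast
at the minimum cut rate if the nodes of the network are allowed to
encode. Linear codes suffice for this, as shown by Li \emph{et al.}
\cite{LYC}. They were described algebraically by Koetter and M\'edard
\cite{KM} and constructed in polynomial time by Jaggi \emph{et al.}
\cite{Jaggi}.

Ho \emph{et al.} \cite{Ho} proposed to choose the coefficients at
random, and bounded the probability $P_{e_t}$ that a sink node $t$
cannot decode. Let $q$ be the field size, $w$ the rate, $n$ the number
of internal nodes, $C$ the minimum cut capacity between the source and
$t$, and $\delta=C-w\ge0$ the redundancy. Balli, Yan, and Zhang
\cite{BYZ} obtained
\begin{equation}\label{eq:BYZ}
P_{e_t}\le\binom{n+\delta+1}{\delta+1}\frac{1}{(q-1)^{\delta+1}},
\end{equation}
and the behavior for $q\to\infty$ was studied in \cite{BYZ,BZ}. The
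main theorem of Guang and Fu \cite{GF} states that
\begin{equation}\label{eq:GF}
P_{e_t}\le1-\prod_{k=0}^{r}\prod_{i=1}^{m_k}(1-q^{-i}).
\end{equation}
Here $w$ channel-disjoint paths with $r$ internal nodes in total are
fixed, $m_k$ of them pass through the $k$th of these nodes, and
$m_0=w$. This bound is attained by the butterfly network and by the
plait networks of \cite{GF}. Further bounds and their worst cases
appear in \cite{GF13,LGF}. Other estimates use Gr\"obner bases
\cite{GMT} or random matrices with prescribed zeros \cite{SGGC}.

A bound that is attained by one network can be far from the truth on
another. In this paper, we define the \emph{critical cuts} of a single
source acyclic network and an explicit sum $\Phi$ over them. We prove
(Theorems \ref{thm:upper} and \ref{thm:lower}) that, for every such
network, every rate $1\le w\le C$ and every finite field,
\begin{equation}\label{eq:main}
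\Big(1-\frac{2n+1}{q-1}\Big)\Phi\le P_{e_t}\le\Phi .
\end{equation}
Thus $P_{e_t}/\Phi\to1$ whenever $n/q\to0$, even if the network and the
rate vary with $q$. In this regime no upper bound can improve on $\Phi$
by more than a factor $1+o(1)$. From (\ref{eq:main}) we compute
$\lim_{q\to\infty}q^{\delta+1}P_{e_t}$ for each fixed network (Theorem
\ref{thm:limit}). For fields that are small compared with $n$, the
bound $\Phi$ can be loose. We therefore also prove a bound that
contains (\ref{eq:GF}) as a special case and uses the redundancy
(Theorem \ref{thm:paths}). It gives the supremum of $P_{e_t}$ for any
given $q$, $n$ and $\delta$.

Several of our tools come from earlier work. Classifying an error by
the set of nodes that distinguish two messages goes back to
\cite{ACLY}, and writing a code as one linear system goes back to
\cite{KM,Ho}. We use Rado's theorem \cite{Rado,Perfect} for subspaces,
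in the spirit of Lov\'asz \cite{Lovasz}, and an exchange argument of a
kind familiar from matroid intersection \cite{KL}. The poset of minimum
cuts is that of Picard and Queyranne \cite{PQ}. The proof of Theorem
\ref{thm:paths} refines the path method of \cite{BYZ,GF}.

\section{Linear Network Coding and Preliminaries}
Let $G=(V,E)$ be a finite acyclic directed graph. Its edges are
channels of unit capacity, and parallel channels are allowed. We write
$\In(v)$ and $\Out(v)$ for the sets of channels entering and leaving a
node $v$. No channel of $E$ enters the source node $s$, and none leaves
the sink node $t$. By convention, $\In(s)$ consists of $w$ imaginary
channels, which do not belong to $E$. Throughout, $1\le w\le C$.

Let $\mF$ be the field with $q$ elements. A linear code assigns to each
node $v\ne t$ a local kernel
$K_v=(k_{d,e})_{d\in\In(v),e\in\Out(v)}$ over $\mF$. A message, which
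is a row vector $x\in\mF^w$, is placed on $\In(s)$. A channel
$e\in\Out(v)$ then carries
$$U_e(x)=\sum_{d\in\In(v)}k_{d,e}U_d(x)=xf_e,$$
where $f_e$ is its global kernel. Put
$U(x)=(U_e(x):e\in\In(s)\cup E)$ and $F_t=(f_e:e\in\In(t))$, and let
$\ker F_t=\{x:xF_t=0\}$.

\begin{defn}
In random linear network coding, all $k_{d,e}$, including those at $s$,
are independent and uniform on $\mF$. The failure probability at $t$ is
$P_{e_t}=\Pr(\Rank(F_t)<w)$.
\end{defn}

A node that lies on no path from $s$ to $t$ has no effect on
$\Rank(F_t)$. We delete all such nodes, including any other sink nodes,
and let $n=|V|-2$ be the number of internal nodes that remain. In
particular, $\Out(v)\ne\emptyset$ for $v\ne t$.

For $W\subseteq V$, let $E(W)$ be the set of channels with both ends in
$W$, and let $\partial W$ be the set of channels from $W$ to
$V\setminus W$. A \emph{cut} is a set of nodes that contains $s$ but
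not $t$. Thus $C$ is the least value of $|\partial W|$ over all cuts
$W$. Let $\deg_S(v)$ be the number of channels from $S$ to $v$. A cut
$S$ is \emph{rooted} if $\deg_S(v)\ge1$ for all $v\in S\setminus\{s\}$.
Since $G$ is acyclic, this means that every node of $S$ can be reached
from $s$ inside $S$.

For $B\subseteq V$ and $H\subseteq E$, let $c_H(B)$ be the number of
connected components of the graph $(B,H\cap E(B))$ with directions
ignored, where $c_H(\emptyset)=0$. We write $\langle\cdot\rangle$ for
the linear span and $\perp$ for orthogonality under the standard
bilinear form. Finally,
$$\gamma_m=\prod_{i=1}^m(1-q^{-i}),\qquad
\gamma=\lim_{m\to\infty}\gamma_m\ge1-\frac1{q-1}.$$
The nullity of a uniform $m\times m$ matrix over $\mF$ equals $j$ with
probability \cite{FA}
\begin{equation}\label{eq:nullity}
\frac{q^{-j^2}\gamma_m^2}{\gamma_j^2\,\gamma_{m-j}},\qquad0\le j\le m.
\end{equation}
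We use Rado's theorem in the following deficiency form.

\begin{lemma}[\cite{Rado,Perfect}]\label{lem:rado}
Let $\mathcal M_e$, $e\in E$, be subspaces of a finite-dimensional
space over $\mF$. The maximum of $\dim\langle a_e:e\in E\rangle$ over
all choices $a_e\in\mathcal M_e$ equals
$$\min_{I\subseteq E}\Big(\dim\sum_{e\in I}\mathcal M_e
+|E\setminus I|\Big).$$
\end{lemma}

\section{Upper Bounds on the Failure Probability at a Sink Node}
We begin with a bound that uses the whole topology. We then pass to
bounds that use only a family of paths, or only $n$ and $\delta$.

For $x\ne0$, let $S(x)$ be the set of nodes $v$ such that $U(x)$ does
not vanish on $\In(v)$. Then $x\in\ker F_t$ if and only if
$t\notin S(x)$, and in this case $S(x)$ is a rooted cut. For a rooted
cut $S$, call $u\in\mF^{\In(s)\cup E}$ an \emph{$(x,S)$-pattern} if
\begin{itemize}
\item $u|_{\In(s)}=x$;
\item $u_e=0$ for all $e\in E\setminus E(S)$;
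\item $u|_{\In(v)}\ne0$ for all $v\in S$.
\end{itemize}
So $S(x)=S$ exactly when $U(x)$ is an $(x,S)$-pattern.

\begin{lemma}\label{lem:support}
For $x\ne0$ and a rooted cut $S$, the event $S(x)=S$ has probability
$$p(S)\triangleq q^{-|\partial S|}
\prod_{v\in S\setminus\{s\}}\big(1-q^{-\deg_S(v)}\big).$$
Given this event, $U(x)$ is uniform on the $(x,S)$-patterns.
\end{lemma}
\begin{pf}
For a pattern $u$, we have $U(x)=u$ if and only if
\begin{equation}\label{eq:local}
u|_{\In(v)}K_v=u|_{\Out(v)}\quad\text{for all }v\ne t.
\end{equation}
For $v\notin S$ both sides are zero. For $v\in S$ the equation holds
with probability $q^{-|\Out(v)|}$, independently for different $v$.
Hence each pattern has probability $q^{-|E(S)|-|\partial S|}$. There
are $\prod_{v\in S\setminus\{s\}}(q^{\deg_S(v)}-1)$ patterns, and
$\sum_{v\in S\setminus\{s\}}\deg_S(v)=|E(S)|$.
\end{pf}

A union bound over all rooted cuts counts a code many times when its
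kernel is large. We will show that the following cuts suffice.

\begin{defn}\label{def:critical}
A set $H\subseteq E$ \emph{certifies} a rooted cut $S$ if
\begin{equation}\label{eq:critical}
c_H(S\setminus W)\le|\partial W|-w+1\quad\text{for every cut }W.
\end{equation}
A rooted cut is \emph{critical} if $E$ certifies it. We put
$$\Phi=\frac{q^w-1}{q-1}\sum_{S\ \mathrm{critical}}p(S).$$
\end{defn}

Every superset of a certifying set is certifying. The family of
critical cuts depends on $G$ and $w$, but not on the field.

To explain (\ref{eq:critical}), we write the code as a linear system.
Let $X=(\In(s)\cup E)\setminus\In(t)$ and $N=|X|$. For $e\in\Out(v)$,
put $X_e=(\In(v)\cup\{e\})\cap X$, and let $\mL_e$ be the space of
vectors in $\mF^X$ that vanish outside $X_e$. A code determines the
vectors
$$\ell_e=\sum_{d\in\In(v)}k_{d,e}\mathbf 1_d-\mathbf 1_e\in\mL_e,$$
where $\mathbf 1_d$ is the unit vector at $d$, and $\mathbf 1_e=0$ for
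$e\in\In(t)$. Patterns vanish on $\In(t)$, so we regard them as vectors
in $\mF^X$. A vector is orthogonal to every $\ell_e$ exactly when it
equals $U(x)$ for some $x\in\ker F_t$. Therefore
\begin{equation}\label{eq:system}
\dim\langle\ell_e:e\in E\rangle=N-\dim\ker F_t.
\end{equation}
For a pattern $u$, put $\mL_e(u)=\mL_e\cap u^\perp$. Call $u$
\emph{isolable} if one can choose $a_e\in\mL_e(u)$, one for each
$e\in E$, so that these vectors span the hyperplane $u^\perp$.

\begin{lemma}\label{lem:isolable}
An $(x,S)$-pattern $u$ is isolable if and only if
$H=\{e\in E:u_e\ne0\}$ certifies $S$.
\end{lemma}
\begin{pf}
By Lemma \ref{lem:rado}, $u$ is isolable if and only if
$$\mu(I)\triangleq\dim\sum_{e\in I}\mL_e(u)+|E\setminus I|\ge N-1$$
for all $I\subseteq E$. Suppose that $e\in I$ and $e'\notin I$ have the
same tail $v$. The vectors of $\mL_{e'}(u)$ supported on $\In(v)$ form
a subspace of codimension at most one, and they lie in $\mL_e(u)$. So
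$\mu(I\cup\{e'\})\le\mu(I)$. It is thus enough to consider
$I=\bigcup_{v\in B}\Out(v)$ with $B\subseteq V\setminus\{t\}$.

For such $I$, the set $X_B=\bigcup_{e\in I}X_e$ consists of the members
of $X$ that have an end in $B$. A vector $z\in\mF^{X_B}$ is orthogonal
to $\sum_{e\in I}\mL_e(u)$ if and only if $z|_{X_e}$ is a multiple of
$u|_{X_e}$ for each $e\in I$. If the tail $v$ of $e$ is outside $S$,
this says that $z|_{X_e}=0$. If $v\in S$, then $u|_{\In(v)}\ne0$, so
the multiplier is unique and has a common value $\lambda_v$ for all
$e\in\Out(v)$.

Conversely, a family $(\lambda_v)_{v\in B\cap S}$ defines such a vector
$z$ exactly when the values prescribed at the two ends of each channel
agree. They agree automatically when $u_e=0$. When
$e\in H\cap E(B)$, they agree if and only if the two multipliers are
equal. So the vectors $z$ form a space of dimension $c_H(B\cap S)$, and
$$\dim\sum_{e\in I}\mL_e(u)=|X_B|-c_H(B\cap S).$$

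Put $W=V\setminus(B\cup\{t\})$. Then $B\cap S=S\setminus W$ and
$|E\setminus I|=|E(W)|+|\partial W|$. The set $X\setminus X_B$ is
$E(W)\cup\In(s)$ if $s\in W$, and it is $E(W)$ otherwise. Hence
$$\mu(I)=\begin{cases}
N-w+|\partial W|-c_H(S\setminus W),&s\in W,\\
N+|\partial W|-c_H(S\setminus W),&s\notin W.
\end{cases}$$
For $s\in W$, the inequality $\mu(I)\ge N-1$ is (\ref{eq:critical}).

It remains to see that it always holds for $s\notin W$. Take a
component counted by $c_H(S\setminus W)$ that does not contain $s$. Its
first node in a topological order is entered by a channel of $H$. The
tail of this channel is in $S$ but not in the component, so it is in
$W$. Different components give different channels of $\partial W$. Thus
$c_H(S\setminus W)\le|\partial W|+1$.
\end{pf}

\begin{lemma}\label{lem:exchange}
For every code with $\Rank(F_t)<w$, there is a nonzero $x\in\ker F_t$
such that $S(x)$ is critical.
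\end{lemma}
\begin{pf}
Let $(\ell_e)_{e\in I}$ be a basis of $\langle\ell_e:e\in E\rangle$. By
(\ref{eq:system}), $|I|\le N-1$. Consider the linearly independent
families $(a_e)_{e\in I'}$ with $I'\subseteq E$, $|I'|=N-1$ and
$a_e\in\mL_e$. Such families exist: routing along $w$ channel-disjoint
paths is a code with zero kernel, and by (\ref{eq:system}) its vectors
span $\mF^X$. Choose a family for which the number of $e\in I\cap I'$
with $a_e=\ell_e$ is largest. Write its span as $u^\perp$ with $u\ne0$.

Suppose that $\ell_e\notin u^\perp$ for some $e\in I$. If $e\in I'$,
replace $a_e$ by $\ell_e$. If $e\notin I'$, then $I'\setminus I$ is
nonempty because $|I'|\ge|I|$. In that case remove one member indexed
by $I'\setminus I$ and add $a_e=\ell_e$. Either way the family remains
independent and gains one agreement, contrary to its choice.

So $u$ is orthogonal to all $\ell_e$, and $u=U(x)$ for some nonzero
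$x\in\ker F_t$. Setting $a_e=0$ for $e\notin I'$ shows that $u$ is
isolable. By Lemma \ref{lem:isolable}, $S(x)$ is critical.
\end{pf}

\begin{thm}\label{thm:upper}
For every network $G$ as above, every rate $1\le w\le C$ and every
finite field,
$$P_{e_t}\le\Phi.$$
\end{thm}
\begin{pf}
The set $S(x)$ depends only on the line $\langle x\rangle$, and $\mF^w$
has $(q^w-1)/(q-1)$ lines. By Lemma \ref{lem:exchange}, a failure
implies that $S(x)$ is a critical cut for one of them. Lemma
\ref{lem:support} and the union bound finish the proof.
\end{pf}

\begin{rem}
For $w=1$ equality holds, since there is one line and the events
$S(x)=S$ are disjoint and imply failure. In Section \ref{sec:lower} we
show that the bound is asymptotically tight for every network and rate.
\end{rem}

The sum $\Phi$ may have exponentially many terms, and for small fields
it may exceed $1$. The next bound needs less information and is always
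at most $1$. Fix $h$ channel-disjoint paths from $s$ to $t$, where
$w\le h\le C$. Let $i_1,\dots,i_r$ be their internal nodes, listed in a
topological order of $G$, and let $m_k$ of the paths pass through
$i_k$. Put $\pi(j)=\gamma_j/\gamma_{j-w}$ for $j\ge w$ and $\pi(j)=0$
for $j<w$. For $j\ge0$, this is the probability that a uniform
$w\times j$ matrix has rank $w$. In particular, $\pi$ is nondecreasing.

\begin{thm}\label{thm:paths}
Let $D_1,\dots,D_r$ be independent, where $D_k$ has the distribution
(\ref{eq:nullity}) with $m=m_k$. Then
$$P_{e_t}\le1-\mathbb E\,\pi(h-D_1-\dots-D_r).$$
Equality holds if $G$ is the union of the $h$ paths and each path has
at most one internal node.
\end{thm}
\begin{pf}
Define $g_e\in\mF^{\Out(s)}$ as the unit vector at $e$ for
$e\in\Out(s)$, and by $g_e=\sum_dk_{d,e}g_d$ for the other channels.
Then $F_t=K_sM$, where $M=(g_e:e\in\In(t))$ is independent of $K_s$.
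Hence $P_{e_t}=1-\mathbb E\,\pi(\Rank(M))$.

Reveal the local kernels of all internal nodes in topological order,
and keep one current channel on each path. At the start these are the
first channels of the paths. At $i_k$, the $m_k$ current channels
entering $i_k$ are replaced by their successors. Let $\rho$ be the
dimension of the span of the current vectors $g_e$. At the start
$\rho=h$, and at the end $\rho\le\Rank(M)$.

Condition on everything before $i_k$, and work modulo the span of the
$h-m_k$ current vectors that are not replaced. The replaced vectors
span a space of some dimension $b\le m_k$. The new vectors are
independent and uniform on a space of dimension at least $b$, namely
the span of all $g_d$ with $d\in\In(i_k)$. A linear surjection of this
space onto $\mF^b$ maps them to the columns of a uniform $b\times m_k$
matrix $Y$. So $\rho$ decreases by at most $b-\Rank(Y)$. Append
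$m_k-b$ fresh uniform rows to $Y$ to get a square matrix $Y_k$. Then
$$b-\Rank(Y)\le m_k-\Rank(Y_k)\triangleq D_k.$$
Each $Y_k$ is uniform given the past, so the $D_k$ are independent and
have the stated distributions. As $\Rank(M)\ge h-\sum_kD_k$, the bound
follows.

In the case stated last, $M$ is block diagonal after a permutation of
rows and columns. Its blocks are $K_{i_1},\dots,K_{i_r}$ and an
identity matrix, which gives equality.
\end{pf}

\begin{rem}
For $h=w$ the bound is $1-\gamma_w\prod_{k=1}^r\gamma_{m_k}$, which is
(\ref{eq:GF}). The best choice of $h$ and of the paths is therefore
never worse than (\ref{eq:GF}). For a fixed network, the choice $h=C$
gives $O(q^{-\delta-1})$, whereas (\ref{eq:GF}) is at least $1/q$.
\end{rem}

\begin{corollary}\label{cor:sup}
Fix $q$, $n$ and $\delta\ge0$. Over all networks with at most $n$
internal nodes, used at the rate $w=C-\delta\ge1$,
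$$\sup P_{e_t}=1-\gamma^{n+1}\sum_{j_0+\dots+j_n=\delta}
\frac1{\gamma_{j_0}}\prod_{k=1}^n\frac{q^{-j_k^2}}{\gamma_{j_k}^2},$$
where $j_0,\dots,j_n$ are nonnegative integers.
\end{corollary}
\begin{pf}
The nullity of a uniform square matrix increases stochastically with
its order. To see this, take a matrix of order $m+1$. If its first
column is nonzero, the other columns modulo the first form a uniform
matrix of order $m$ with the same nullity. If the first column is zero,
deleting it and the first row leaves a uniform matrix of order $m$
whose nullity is no larger.

So $\sum_kD_k$ is stochastically dominated by a sum $D^*$ of $n$
independent variables with the limiting distribution
$\gamma q^{-j^2}/\gamma_j^2$, $j\ge0$, of (\ref{eq:nullity}). Put
$\psi(j)=\gamma/\gamma_{\delta-j}$ for $j\le\delta$ and $\psi(j)=0$
otherwise. This function is nonincreasing, and $\pi(C-j)\ge\psi(j)$.
Theorem \ref{thm:paths} with $h=C$ gives
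$P_{e_t}\le1-\mathbb E\,\psi(D^*)$, which is the stated value.

For the converse, take $n$ internal nodes, each with $m$ channels from
$s$ and $m$ channels to $t$, and add $m$ channels from $s$ to $t$. Let
$w=(n+1)m-\delta$. Theorem \ref{thm:paths} holds with equality for
$h=C$, and its right side tends to $1-\mathbb E\,\psi(D^*)$ as
$m\to\infty$.
\end{pf}

\section{The Lower Bound on the Failure Probability}\label{sec:lower}
The lower bound stated in \cite{GF} is $P_{e_t}\ge q^{-\delta-1}$. In
this section, we prove a lower bound that matches Theorem
\ref{thm:upper}. We show that, when $S(x)$ is critical and $q$ is
large, the kernel is usually just $\langle x\rangle$, so that the union
bound loses little. The first two lemmas keep the loss independent of
the number of channels.

\begin{lemma}\label{lem:forest}
Every critical cut $S$ is certified by a set $H\subseteq E(S)$ with
$|H|\le n$.
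\end{lemma}
\begin{pf}
The set $E(S)$ certifies $S$. Let $H\subseteq E(S)$ be a certifying set
that is minimal under inclusion. We show that $H$ has no cycle when
directions are ignored, where two parallel channels count as a cycle.
This gives $|H|\le|S|-1\le n$.

For a cut $W$, put $H_W=H\cap E(V\setminus W)$, and let
$\mZ(W)\subseteq\mathrm{GF}(2)^H$ be the cycle space of $H_W$. We have
\begin{align*}
c_H(S\setminus W)&=|S\setminus W|-|H_W|+\dim\mZ(W),\\
|\partial W|&=\sum_{v\notin W}|\In(v)|-|E(V\setminus W)|.
\end{align*}
Hence $\theta(W)\triangleq|\partial W|-c_H(S\setminus W)$ satisfies
\begin{align*}
\theta(W)={}&\sum_{v\notin W}|\In(v)|-|S\setminus W|\\
&-|E(V\setminus W)\setminus H|-\dim\mZ(W).
\end{align*}
The first line is a modular function of $W$. The function
$|E(V\setminus W)\setminus H|$ is supermodular. So is $\dim\mZ(W)$,
because
\begin{align*}
\mZ(W)\cap\mZ(W')&=\mZ(W\cup W'),\\
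\mZ(W)+\mZ(W')&\subseteq\mZ(W\cap W').
\end{align*}
Thus $\theta$ is submodular. By (\ref{eq:critical}), $\theta\ge w-1$ on
all cuts. Call $W$ \emph{tight} if $\theta(W)=w-1$. If $W$ and $W'$ are
tight, then $W\cap W'$ and $W\cup W'$ are tight, and both supermodular
inequalities hold with equality. In particular,
\begin{equation}\label{eq:cyclesum}
\mZ(W\cap W')=\mZ(W)+\mZ(W').
\end{equation}

Deleting one channel from $H$ increases a number of components by at
most one. By minimality, each $e\in H$ is therefore a bridge of
$H_{W_e}$ for some tight cut $W_e$.

Suppose that $H$ has a cycle. The cut $W_0=\bigcap_{e\in H}W_e$ is
tight and $H_{W_0}=H$, so $\mZ(W_0)\ne0$. Let $W$ be maximal among the
tight cuts with $\mZ(W)\ne0$, and let $\Gamma$ be a cycle in $H_W$. For
$e\in\Gamma$, the cut $W'_e=W\cup W_e$ is tight and contains neither
end of $e$. It is strictly larger than $W$, since otherwise
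$\Gamma\subseteq H_{W_e}$ and $e$ would not be a bridge. So
$\mZ(W'_e)=0$. Repeated use of (\ref{eq:cyclesum}) now gives
$\mZ(\bigcap_{e\in\Gamma}W'_e)=0$. But this intersection contains no
node of $\Gamma$, a contradiction.
\end{pf}

\begin{lemma}\label{lem:det}
Let $M_0,M_1,M_2$ be fixed matrices over $\mF$, and let $Y$ be a
uniform matrix such that $M_0+M_1YM_2$ is square. If this matrix is
invertible for some value of $Y$, then it is invertible with
probability at least $\gamma$.
\end{lemma}
\begin{pf}
After a translation of $Y$, we may assume that $M_0$ is invertible. Let
$M_2M_0^{-1}M_1$ have rank $b$, and factor it as $M'M''$, where $M'$
has $b$ independent columns and $M''$ has $b$ independent rows. The
identity $\det(I+AB)=\det(I+BA)$, used twice, gives
$$\det(M_0+M_1YM_2)=\det(M_0)\det(I_b+M''YM').$$
The matrix $I_b+M''YM'$ is uniform, so the probability is
$\gamma_b\ge\gamma$.
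\end{pf}

\begin{lemma}\label{lem:unique}
If $u$ is an isolable $(x,S)$-pattern, then
$$\Pr\big(\ker F_t=\langle x\rangle\ \big|\ U(x)=u\big)
\ge\gamma^{n+1}.$$
\end{lemma}
\begin{pf}
Choose $a_e\in\mL_e(u)$ that span $u^\perp$. Some minor $\Delta$ of
order $N-1$ of the matrix $(a_e:e\in E)$ is nonzero. We regard $\Delta$
as a multilinear function of the columns that it uses.

The event $U(x)=u$ says that $\ell_e\in\mathcal A_e$ for all $e$. Here
$\mathcal A_e=\mL_e(u)$ for $e\in\In(t)$, and otherwise $\mathcal A_e$
is the set of vectors in $\mL_e(u)$ whose coordinate at $e$ is $-1$.
The latter set is nonempty, because the event has positive probability.
So it is an affine hyperplane of $\mL_e(u)$ that misses the origin. In
both cases $\mathcal A_e$ spans $\mL_e(u)$. By multilinearity,
$\Delta\ne0$ for some choice of $\ell_e\in\mathcal A_e$, that is, for
some code with $U(x)=u$.

Now condition on $U(x)=u$. By (\ref{eq:local}), we may write
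$K_v=K_v^0+B_vY_v$ for $v\ne t$. Here $K_v^0$ is a fixed solution of
(\ref{eq:local}), the columns of $B_v$ form a basis of
$(u|_{\In(v)})^\perp$, and the $Y_v$ are independent uniform matrices.
In the matrix $(\ell_e:e\in E)$, the submatrix with rows $\In(v)$ and
columns $\Out(v)$ is $K_v$, and no other entry depends on $K_v$. As a
function of a single $Y_v$, the minor $\Delta$ therefore has the form
$\det(M_0+M_1Y_vM_2)$.

Reveal the $n+1$ matrices $Y_v$ one at a time. Call a partial
assignment \emph{good} if it has an extension with $\Delta\ne0$. The
empty assignment is good. Given a good assignment, fix such an
extension and let only the next matrix vary. By Lemma \ref{lem:det},
the assignment remains good with probability at least $\gamma$. Hence
$\Delta\ne0$ with probability at least $\gamma^{n+1}$. In that case
(\ref{eq:system}) gives $\dim\ker F_t\le1$, and so
$\ker F_t=\langle x\rangle$.
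\end{pf}

\begin{thm}\label{thm:lower}
For every network $G$ as above, every rate $1\le w\le C$ and every
finite field,
$$P_{e_t}\ge\Big(1-\frac1q\Big)^n\gamma^{n+1}\Phi
\ge\Big(1-\frac{2n+1}{q-1}\Big)\Phi.$$
\end{thm}
\begin{pf}
Fix $x\ne0$ and a critical cut $S$, and take $H$ from Lemma
\ref{lem:forest}. Condition on $S(x)=S$. By Lemma \ref{lem:support},
the vectors of symbols sent from $S$ to the nodes
$v\in S\setminus\{s\}$ are independent, and each is uniform among the
nonzero vectors. In such a vector, $j$ prescribed coordinates are all
nonzero with probability at least $(1-1/q)^j$. So, with probability at
least $(1-1/q)^n$, we have $U_e(x)\ne0$ for all $e\in H$. When this
happens, $U(x)$ is isolable by Lemma \ref{lem:isolable}. Lemma
\ref{lem:unique} then gives
$$\Pr\big(\ker F_t=\langle x\rangle,\ S(x)=S\big)
\ge(1-1/q)^n\gamma^{n+1}p(S).$$
These events imply failure, and they are disjoint for distinct pairs
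$(\langle x\rangle,S)$. Summing over the pairs proves the first
inequality. The second holds because each of the $2n+1$ factors is at
least $1-1/(q-1)$.
\end{pf}

\begin{rem}
The order $n/q$ of the relative gap between $P_{e_t}$ and $\Phi$ cannot
be reduced, as the next example shows.
\end{rem}

\begin{eg}
Let $G$ consist of $n\ge2$ internally disjoint paths of two channels
each, and let $w=n$. Every cut has $|\partial W|=n$, so the critical
cuts are those with at most one internal node. Therefore
$$\Phi=\frac{1-q^{-n}}{q-1}\Big(1+n-\frac nq\Big),\quad
P_{e_t}=1-\gamma_n\Big(1-\frac1q\Big)^n.$$
For fixed $n$, this gives $P_{e_t}/\Phi=1-n/(2q)+O(q^{-2})$.
\end{eg}

\section{The Limiting Behavior of the Failure Probability}
We now fix the network and the rate and let $q\to\infty$. The leading
term of $\Phi$ comes from the critical minimum cuts. We identify them
by means of the construction of Picard and Queyranne \cite{PQ}.

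Choose $C$ channel-disjoint paths from $s$ to $t$, and call the nodes
on them \emph{path nodes}. Let $R$ be the directed graph obtained from
$G$ by reversing all channels of these paths. Each path leaves a cut
$W$ once more often than it enters it. Consequently,
\begin{equation}\label{eq:residual}
\text{exactly }|\partial W|-C\text{ arcs of }R\text{ leave }W.
\end{equation}
So the minimum cuts are the cuts that no arc of $R$ leaves. In
particular, $t$ is not reachable from $s$ in $R$.

Let $\Pi$ be the set of strongly connected components $Q$ of $R$ such
that $Q$ contains a path node, $Q$ is not reachable from $s$ in $R$,
and $t$ is not reachable from $Q$ in $R$. Order $\Pi$ by letting
$Q\preceq Q'$ if $Q$ is reachable from $Q'$ in $R$. For an antichain
$A$ of $\Pi$, possibly empty, let $S_A$ be the set of nodes reachable
in $R$ from $s$ or from a member of $A$.

\begin{lemma}\label{lem:antichain}
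The map $A\mapsto S_A$ is a bijection from the antichains of $\Pi$ to
the rooted minimum cuts. The cut $S_A$ is critical if and only if
$|A|\le\delta+1$.
\end{lemma}
\begin{pf}
The first assertion is a form of the correspondence in \cite{PQ}, and
we include its proof. Choose a path node in each member of $A$ as its
representative. The set $S_A$ is a cut that no arc of $R$ leaves, so it
is a minimum cut. Let $v\in S_A\setminus\{s\}$. If $v$ is a path node,
its predecessor on a path lies in $S_A$. Otherwise, the last arc of a
path in $R$ from $s$ or a representative to $v$ is an unreversed
channel with tail in $S_A$. So $S_A$ is rooted. The map is injective,
since $A$ is the set of maximal members of $\Pi$ contained in $S_A$.

Conversely, let $S$ be a rooted minimum cut, and let $A$ be the set of
maximal members of $\Pi$ contained in $S$. Then $S_A\subseteq S$. A
path node in $S$ is reachable from $s$ in $R$ or lies in a member of
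$\Pi$ contained in $S$, so it belongs to $S_A$. Any other node $v\in S$
is the end of a path of $G$ from $s$ inside $S$. After its last path
node, this path uses only unreversed channels. Hence $v\in S_A$, and
$S=S_A$.

Now let $|A|\le\delta+1$, and let $W$ be any cut. Consider a component
counted by $c_E(S_A\setminus W)$ that contains no representative. It is
entered by a path of $R$ that starts at $s$ or at a representative, and
this path stays inside $S_A$. The arc by which the path first enters
the component must have its tail in $W$. Different components give
different arcs leaving $W$. By (\ref{eq:residual}),
$$c_E(S_A\setminus W)\le|A|+|\partial W|-C\le|\partial W|-w+1.$$
Thus $S_A$ is critical.

Finally, let $|A|>\delta+1$. No arc of $R$ enters a member $Q$ of $A$
from $S_A\setminus Q$. Indeed, the tail of such an arc is not reachable
from $s$, because $Q\in\Pi$. It is not reachable from another member of
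$A$, because $A$ is an antichain. It is not reachable from $Q$, because
$Q$ is a strongly connected component. It follows that
$W=S_A\setminus\bigcup_{Q\in A}Q$ is a minimum cut and that no channel
joins two members of $A$. So
$c_E(S_A\setminus W)\ge|A|>|\partial W|-w+1$, and $S_A$ is not
critical.
\end{pf}

\begin{thm}\label{thm:limit}
Fix a network $G$ as above and a rate $1\le w\le C$. Let $\kappa$ be
the number of antichains of $\Pi$ of size at most $\delta+1$, including
the empty one. Then, as $q\to\infty$ through the prime powers,
$$P_{e_t}=\frac{\kappa}{q^{\delta+1}}
+O\Big(\frac1{q^{\delta+2}}\Big),$$
where the implied constant depends on $G$.
\end{thm}
\begin{pf}
A critical cut $S$ contributes $q^{w-1-|\partial S|}(1+O(1/q))$ to
$\Phi$. By Lemma \ref{lem:antichain}, exactly $\kappa$ critical cuts
have $|\partial S|=C$, and the others have $|\partial S|\ge C+1$. Apply
Theorems \ref{thm:upper} and \ref{thm:lower}.
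\end{pf}

\begin{rem}
One maximum flow computation gives $\Pi$, so $\kappa$ can be found in
polynomial time for fixed $\delta$. The lower bound $q^{-\delta-1}$ of
\cite{GF} is asymptotically exact if and only if $\Pi$ is empty. The
upper bound (\ref{eq:GF}) is asymptotic to $(r+1)/q$, so it is
asymptotically exact if and only if $\delta=0$ and $|\Pi|=r$.
\end{rem}

\begin{eg}
For a sink node of the butterfly network with $w=2$, each of the four
internal nodes forms a member of $\Pi$. So $\kappa=5$, in agreement
with the exact value $1-(q+1)(q-1)^6/q^7$ from \cite{Butterfly}.
\end{eg}

\begin{eg}
Place $s$, $n$ internal nodes and $t$ in a line, and join consecutive
nodes by $C$ parallel channels. Then $\Pi$ is a chain with $n$ members.
So $\kappa=n+1$ for every $\delta$, while the constant in
(\ref{eq:BYZ}) is $\binom{n+\delta+1}{\delta+1}$. Next, add one channel
to every stage except the first, and let $w=C$. Then $\Pi$ is empty and
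$P_{e_t}\sim1/q$, while (\ref{eq:BYZ}) and (\ref{eq:GF}) are both
asymptotic to $(n+1)/q$.
\end{eg}

\begin{eg}
The critical cuts that are not minimum cannot be dropped from
(\ref{eq:main}). Let $w=1$. Join $s$ to a node $v$ by $C$ channels, and
join $v$ to $t$ by $C+1$ internally disjoint paths of two channels
each. Then $n=C+2$, $\kappa=1$, and
$$P_{e_t}=q^{-C}+(1-q^{-C})\,q^{-C-1}(2-1/q)^{C+1}.$$
The second term dominates when $n\ll q\ll2^n$. In this range
$\kappa/q^{\delta+1}$ is far too small, although $\Phi$ is already
accurate.
\end{eg}

Theorem \ref{thm:limit} also gives the worst case of the limit at a
prescribed rate. Limits of this kind are the subject of
\cite{BYZ,BZ}. We have not been able to compare the following value
with \cite{BZ}, and we record it only as a consequence of the theorem.
Let $\sigma_j$ denote the $j$th elementary symmetric polynomial.

\begin{corollary}
Write $n=n_1+\dots+n_C$ with nonnegative integers that differ by at
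most one. Among the networks with at most $n$ internal nodes and
minimum cut capacity $C$, used at the rate $w=C-\delta\ge1$, the
largest value of $\kappa$ is
$$\sum_{j=0}^{\delta+1}\sigma_j(n_1,\dots,n_C).$$
\end{corollary}
\begin{pf}
The members of $\Pi$ that meet any one of the $C$ paths form a chain,
and $|\Pi|\le n$. So $\Pi$ can be partitioned into $C$ chains, possibly
empty, whose sizes $n'_1,\dots,n'_C$ have sum at most $n$. It therefore
has at most $\sigma_j(n'_1,\dots,n'_C)$ antichains of size $j$. This
number does not decrease when a size is increased, or when two sizes
$a\ge b+2$ are replaced by $a-1$ and $b+1$. This proves the upper
bound. It is attained by $C$ internally disjoint paths with
$n_1,\dots,n_C$ internal nodes, for which $\Pi$ is a union of mutually
incomparable chains of these sizes.
\end{pf}

\section{Conclusion}
For a single source acyclic network with $n$ internal nodes, used at a
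rate not above its minimum cut capacity, the critical cuts determine
the failure probability at a sink node up to a relative error of
$(2n+1)/(q-1)$. For a fixed network and $q\to\infty$, the leading
constant counts the small antichains in the poset of minimum cuts. For
each field size, we have also found the supremum of the failure
probability when only $n$ and the redundancy are known.

When $q$ is small compared with $n$, our upper and lower bounds for an
individual network can be far apart, and closing this gap remains open.
It would also be of interest to find matching bounds for the
probability that at least one of several sink nodes fails.

\end{document}
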